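# PSEUDOCONVEX SETS WITHOUT RENORMING

Claude

*Autonomous unpublished manuscript*

**Introduction and background.** Borwein and O'Brien [5, Theorem 1] proved that a non-empty subset $A$ of a normed space $E$ contains the intersection of its translated pseudotangent cones, and so is convex if it is pseudoconvex, in two situations: (i) $A$ is weakly compact; (ii) $E$ is a dual space with an equivalent smooth norm and $A$ is weak\* closed. They take a nearest point of $A$ for a smooth norm. In case (i) this norm comes from the Amir–Lindenstrauss renorming theorem for weakly compactly generated spaces [1], which is by far the deepest part of the proof. In case (ii) the argument uses weak\* compactness of the smooth balls, so it tacitly takes the smooth norm to be a dual norm.

Borwein [4] later strengthened the results of [5] in connection with starshaped sets, and Borwein and Strojwas [7] developed the nearest point method much further. The shortest other route to the theorem known to me uses the smooth variational principle of Borwein and Preiss [6]. It allows any equivalent smooth norm in (ii), but it still needs the renorming theorem in (i).

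The proof below uses no smooth norm and quotes no variational principle. The point is that the function to be minimized need not resemble a norm on all of $E$: it only has to be positive at the minimizer. In case (i) a finite sum of squares of linear functionals will do, and the proof takes three sentences. In case (ii) we add up a series of similar functions, using only Alaoglu's theorem and calculus. This shows that the smoothness hypothesis in (ii) can be deleted.

Proposition 1 is the standard first order condition for a minimum. The use of a series of smooth perturbations is taken from [6], and the way we bound its coefficients goes back to Bishop and Phelps [3] and Ekeland [8]. Squares of seminorms also serve as perturbations, for a different problem, in [2]. I know [4] only from its abstract and cite [7] from memory, so the detailed comparison made here is with [5] and with the route through [6].

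## 1. Definitions.

Throughout, $E$ is a real normed space and $A$ is a non-empty subset of $E$. A norm is *smooth* if it is Gâteaux differentiable away from $0$. The following notions are those of [5].

DEFINITION 1. For $a\in A$, the *tangent cone* $T(A,a)$ consists of all limits
$$h=\lim_n t_n(a_n-a),\qquad\text{with } a_n\in A,\quad a_n\to a,\quad t_n\ge 0 .$$
Its closed convex hull is the *pseudotangent cone* $P(A,a)$.

DEFINITION 2. A closed set $A$ is *pseudoconvex* if $A\subset a+P(A,a)$ for each $a\in A$.

In dual spaces we shall need one more term.

DEFINITION 3. Let $E=X^*$, where $X$ is a normed space. A function $q$ on $E$ is *elementary* if
$$q(x)=\Big(\frac1N\sum_{i=1}^N x(v_i)^{2N}\Big)^{1/N}$$
for some $N\geq 1$ and some $v_1,\dots,v_N$ in the closed unit ball of $X$.

## 2. Minima and pseudoconvexity.

PROPOSITION 1. *Let $\varphi:E\to\mathbb R$ be locally Lipschitz and Gâteaux differentiable, with $\varphi(tx)=t^2\varphi(x)$ for $t>0$. If $\varphi|_A$ has a local minimum at $a$ and $\varphi(a)>0$, then $0\notin a+P(A,a)$.*

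**Proof.** Let $h\neq0$ be the limit of $h_n=t_n(a_n-a)$, as in Definition 1. Then $t_n\to\infty$, and for large $n$
$$0\le t_n\big(\varphi(a_n)-\varphi(a)\big)=t_n\big(\varphi(a+h/t_n)-\varphi(a)\big)+O(\|h_n-h\|).$$
The right side tends to $\varphi'(a)h$. So the continuous linear functional $\varphi'(a)$ is non-negative on $T(A,a)$, and therefore on $P(A,a)$. But homogeneity gives $\varphi'(a)(-a)=-2\varphi(a)<0$. ∎

The next proposition is needed only for weak\* closed sets.

PROPOSITION 2. *Let $E=X^*$.*

(a) *Every elementary function $q$ is weak\* continuous, homogeneous of degree two and Fréchet differentiable, with $0\le q(x)\le\|x\|^2$ and $\|q'(x)\|\le 2\|x\|$.*

(b) *If $F\subset E$ is weak\* compact and $\|x\|>r\ge0$ for all $x\in F$, then some elementary $q$ satisfies $q>r^2/2$ on $F$.*

**Proof.** (a) Continuity and homogeneity are clear. By Minkowski's inequality $\sqrt q$ is a seminorm, and it is at most the norm. Hence $|q(x+h)-q(x)|\le\|h\|(2\|x\|+\|h\|)$, which gives the bound on the derivative wherever it exists. If $q(x)>0$, it exists by the chain rule. If $q(x)=0$, it exists because $0\le q(x+h)=q(h)\le\|h\|^2$.

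(b) The weak\* open sets $\{x:|x(v)|>r\}$, $\|v\|\le1$, cover $F$. Form $q$ from vectors $v_1,\dots,v_N$ giving a finite subcover. Since $N\le 2^N$, we have $q(x)\ge\frac12\max_i x(v_i)^2>r^2/2$ on $F$. ∎

Here is the theorem of Borwein and O'Brien, with the smoothness assumption removed from (ii).

THEOREM 1. *Let $A$ be a non-empty subset of a normed space $E$. Assume that* (i) *$A$ is weakly compact, or that* (ii) *$E$ is the dual of a normed space and $A$ is weak\* closed. Then*
$$\bigcap_{a\in A}\big(a+P(A,a)\big)\subset A .$$
*Consequently, under either assumption, $A$ is convex whenever it is pseudoconvex.*

**Proof.** For pseudoconvex $A$ the reverse inclusion holds by definition, so the displayed inclusion makes $A$ an intersection of convex sets. To prove the inclusion, take $y\notin A$ and translate so that $y=0$. It suffices to find $\varphi$ and $a$ as in Proposition 1.

(i) The weakly open sets $\{x:f(x)\ne0\}$, $f\in E^*$, cover $A$, so finitely many of them do, say those given by $f_1,\dots,f_N$. Then
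$$\varphi=f_1^2+\dots+f_N^2$$
is positive on $A$. Being weakly continuous, it attains its minimum on $A$, and Proposition 1 applies.

(ii) After rescaling $A$ we may assume that it contains a point $b$ of norm $1$. By Alaoglu's theorem the sets
$$L=\{x\in A:\|x\|\le2\},\qquad K=\{x\in A:\|x\|\le3\}$$
are weak\* compact. We shall construct $\varphi$ so that its minimum over $K$ is attained in $L$.

By Proposition 2(b) with $r=0$, there is an elementary $\varphi_0$ which is positive on $K$. Given a weak\* continuous $\varphi_n$, put
$$m_n=\min_K\varphi_n,\qquad c_n=\tfrac13\Big(\min_L\varphi_n-m_n\Big)\ge0 .$$
If $c_n>0$, the weak\* compact set $F_n=\{x\in K:\varphi_n(x)\le m_n+2c_n\}$ misses $L$, so Proposition 2(b) with $r=2$ gives an elementary $q_n$ with $q_n>2$ on $F_n$. If $c_n=0$, take $q_n=0$. In both cases let $\varphi_{n+1}=\varphi_n+c_nq_n$. Then
$$m_{n+1}\ge m_n+2c_n,\qquad \varphi_{n+1}(b)\le\varphi_n(b)+c_n .$$
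The first inequality is trivial if $c_n=0$, and otherwise follows by considering $F_n$ and $K\setminus F_n$ separately. The second holds because $q_n(b)\le 1$. Thus the non-negative number $\varphi_n(b)-m_n$ falls by at least $c_n$ at step $n$, and so $\sum c_n<\infty$.

By Proposition 2(a), the series
$$\varphi=\varphi_0+\sum_{n\ge0}c_nq_n$$
and the series of its derivatives converge uniformly on bounded sets. Hence $\varphi$ is differentiable, locally Lipschitz, homogeneous of degree two and weak\* continuous on $K$, and
$$\min_L\varphi-\min_K\varphi=\lim_n 3c_n=0 .$$
So some $a\in L$ minimizes $\varphi$ over $K$. As $K$ contains every point of $A$ within distance $1$ of $a$, this is a local minimum of $\varphi|_A$. Finally $\varphi(a)\ge\varphi_0(a)>0$, and Proposition 1 applies. ∎

REMARK. If one assumes in (ii) that $E$ has an equivalent smooth *dual* norm $|\cdot|$, as the argument in [5] does, then Proposition 2 and the series can be skipped. The function $\varphi=|\cdot|^2$ has weak\* compact sublevel sets, so it attains its minimum on $A$, and Proposition 1 finishes the proof. This is the nearest point argument of [5] expressed through derivatives.

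A closed convex set is pseudoconvex, as one sees by taking $a_n=a+(x-a)/n$ and $t_n=n$ for $a,x\in A$. We therefore obtain the following extension of [5, Corollary 1], again without renorming.

COROLLARY 1. *A non-empty weak\* closed subset of the dual of a normed space is convex exactly when it is pseudoconvex. In particular this holds for non-empty weakly closed subsets of a reflexive Banach space.*

We close by noting that "weak\* closed" cannot be replaced by "norm closed" in Theorem 1(ii) as stated here. The example only restates the classical fact that the norm of $l_1(\Gamma)$ is nowhere Gâteaux differentiable when $\Gamma$ is uncountable, and no novelty is claimed for it.

EXAMPLE. Let $\Gamma$ be uncountable and $E=l_1(\Gamma)=c_0(\Gamma)^*$. The norm closed set $A=\{x:\|x\|\ge1\}$ is pseudoconvex but not convex.

**Proof.** Given $a\in A$ and $h\in E$, choose $\gamma$ outside their countable supports, and put $h_\pm=h\pm\|h\|e_\gamma$, where $e_\gamma$ is the unit vector at $\gamma$. For $t>0$,
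$$\|a+th_\pm\|=\|a+th\|+t\|h\|\ge\|a\|\ge1 .$$
Hence $h_\pm\in T(A,a)$, and their midpoint $h$ lies in $P(A,a)$. So $P(A,a)=E$ for every $a\in A$. The set $A$ is not convex, since it is symmetric and omits $0$. ∎

## References

1. D. Amir and J. Lindenstrauss, *The structure of weakly compact sets in Banach spaces*, Ann. of Math. (2) **88** (1968), 35–46.
2. H. Belcheva and N. Zlateva, *Perturbation method for non-convex variational problems*, arXiv:2606.09053 (2026).
3. E. Bishop and R. R. Phelps, *The support functionals of a convex set*, Proc. Sympos. Pure Math. **7**, Amer. Math. Soc. (1963), 27–35.
4. J. M. Borwein, *Tangent cones, starshape and convexity*, Internat. J. Math. Math. Sci. **1** (1978), 459–477.
5. J. Borwein and R. O'Brien, *Tangent cones and convexity*, Canad. Math. Bull. **19** (3) (1976), doi:10.4153/CMB-1976-040-x.
6. J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.
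7. J. M. Borwein and H. M. Strojwas, *Proximal analysis and boundaries of closed sets in Banach space*, Part I, Canad. J. Math. **38** (1986), 431–452; Part II, ibid. **39** (1987), 428–472.
8. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
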